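# On the Solution Sets of Nonconvex Quadratic Programming Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which subsets of $\mathbb R^n$ are affine images of the solution set of a quadratic program with finitely many convex quadratic constraints in a Hilbert space. If the objective is given by a Legendre form, they are exactly the compact subanalytic sets when the feasible set is bounded, and exactly the countable unions of such sets in general. A compact subanalytic set of dimension $d\ge1$ needs at most $d+1$ nonlinear constraints, and this number is sharp. The recession condition under which Dong and Tam proved existence forces the solution set to have finitely many connected components. With compact operators in place of a Legendre form, every compact set occurs.

## 1 Introduction

Frank and Wolfe [11] showed that a quadratic program over a polyhedron has a solution whenever its value is finite. Luo and Zhang [16] and Belousov and Klatte [1] studied nonlinear convex constraints, and Lee, Li and Pham [14] recently settled the case of one convex polynomial constraint. In Hilbert spaces, Bonnans and Shapiro [3, Theorem 3.128] treated linear constraints when the objective is given by a Legendre form. Dong and Tam [8] allowed finitely many convex quadratic constraints. They proved existence under a recession condition, recalled below as (A), in two situations: the objective is given by a Legendre form, or all the operators are compact with closed range. Stability and optimality conditions were then studied by Dong [6, 7]. Solution sets of problems with a single indefinite quadratic constraint were described in [12].

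Problems of the second kind in [8] are finite dimensional in disguise, because their operators have finite rank. Is the same true of the first kind, which we call *Legendre programs*? A Legendre form differs from an equivalent squared norm only by a term of finite rank, so one might think so. To test this, call a nonempty set $K\subset\mathbb R^n$ a *shadow* of a program if it is the image of the solution set under a continuous affine map. The shadows of finite dimensional quadratic programs are the semialgebraic sets.

This paper determines the shadows in infinite dimensions. We prove the following.

1) The shadows of Legendre programs with bounded feasible set are exactly the compact subanalytic sets. The shadows of arbitrary Legendre programs are exactly the countable unions of compact subanalytic sets.

2) Under (A), the solution set of a Legendre program has finitely many components, and its shadows are closed and globally subanalytic. Without (A), two nonlinear constraints can produce infinitely many isolated solutions.

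3) A Legendre program with at most one nonlinear constraint has only semialgebraic shadows. Every compact subanalytic set of dimension $d\ge1$ is obtained with $d+1$ nonlinear constraints, and some cannot be obtained with fewer.

4) If the operators are compact but need not have closed range, the solution set can be homeomorphic to any compact subset of $\mathbb R^n$, even under (A).

No constraint qualification is assumed. We know of no earlier description of these solution sets when there are several nonlinear constraints.

Polynomial problems in infinite dimensions are known to be wild. Kupka's cubic on $\ell^2$ has an interval of critical values; see [15] for the present state of that subject. Douady [9] and Pestov [17] realized general metric spaces as zero sets of analytic maps with infinite dimensional targets. Result 4) is in their spirit, but uses finitely many scalar convex constraints.

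Several of our tools are borrowed. The reduction to finitely many variables combines facial reduction [4] with Toland's duality [20], and plays the role of the Lyapunov–Schmidt step in Simon [19]. Lemma 3.3 adapts the minimal norm argument of [8, Lemma 3.5]. Our constructions use the joint eigenvectors of the backward shifts on Fock space, familiar from operator theory [5]. The main new point is that these vectors form the solution set of a Legendre program with few convex constraints.

Section 2 collects the facts that we quote. Section 3 contains the results and their proofs.

## 2 Preliminaries

Hilbert spaces are real and operators are bounded. For a self-adjoint operator $T$ on $\mathcal H$, put $Q(x)=\langle x,Tx\rangle$.

**Definition 2.1** ([13]). $Q$ is a *Legendre form* if it is weakly lower semicontinuous, and $x_k\rightharpoonup x$ together with $Q(x_k)\to Q(x)$ implies $x_k\to x$.

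By [3, Proposition 3.79], $Q$ is a Legendre form if and only if it is the sum of an elliptic form and a form of finite rank. Equivalently,
$$T=A-L^*L,\qquad \langle x,Ax\rangle\ge\delta\|x\|^2,\qquad L:\mathcal H\to\mathbb R^r\ \text{linear}, \tag{1}$$
for some self-adjoint $A$, some $\delta>0$ and some finite $r$.

**Definition 2.2.** The *globally subanalytic* sets, called *definable* below, form the smallest family of subsets of the spaces $\mathbb R^n$ with two properties. It contains the semialgebraic sets and the graphs over compact boxes of functions analytic near the box. It is closed under products, finite unions, complements and coordinate projections. A map is definable if its graph is.

A set is subanalytic if and only if its intersection with each compact box is definable. We use the following standard results; see [10] for (a)–(c) and [2, Theorem 0.1] for (d).

**Theorem 2.1.**

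(a) *A definable set has finitely many connected components. Two points of one component are joined in it by a continuous path that is $C^1$ off a finite set.*

(b) *The dimension of a definable set equals its Hausdorff dimension and does not increase under projection. If $\Gamma\subset\Delta\times\mathbb R^n$ and $\Delta$ are definable and the fibres of $\Gamma$ over $\Delta$ are finite, then $\dim\Gamma\le\dim\Delta$.*

(c) *(Łojasiewicz) If $\psi\ge0$ is continuous and definable on a compact box and has a zero there, then $\operatorname{dist}(y,\psi^{-1}(0))\le C\psi(y)^\gamma$ on the box, for some $C,\gamma>0$.*

(d) *(Uniformization) A compact subanalytic set is the image of a compact real analytic manifold of the same dimension under an analytic map.*

We also need the Fock space. Fix $d\ge1$ and let $W$ be the set of finite words in the letters $1,\dots,d$, including the empty word $\varnothing$. For a Hilbert space $E$, let $\mathcal F(E)$ be the space of square summable families $z=(z_w)_{w\in W}$ in $E$. Define $S_i$ by $(S_iz)_{iw}=z_w$, all other coordinates being zero. Then $S_i^*S_j=\delta_{ij}\,\mathrm{Id}$.

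For $u\in\mathbb R^d$ and $w=i_1\cdots i_k$, put $u^w=u_{i_1}\cdots u_{i_k}$. If $\|u\|<1$, then
$$z(u):=(u^w)_{w\in W}\in\mathcal F(\mathbb R),\qquad \|z(u)\|^2=(1-\|u\|^2)^{-1}.$$
Expanding the squares gives, for $z\in\mathcal F(E)$ and $u\in\mathbb R^d$,
$$\Phi(z,u):=\sum_{i,w}\|z_{iw}-u_iz_w\|^2=(1+\|u\|^2)\|z\|^2-\|z_\varnothing\|^2-2\sum_iu_i\langle z,S_iz\rangle. \tag{2}$$
Clearly $\Phi(z,u)=0$ if and only if $z_w=u^wz_\varnothing$ for all $w$. We write
$$\rho=\frac1{20d^2},\qquad C_d=[0,\rho]^d.$$

## 3 Structure results

We study the problem
$$\min\ f(x)=\tfrac12\langle x,Tx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad g_i(x)=\tfrac12\langle x,T_ix\rangle+\langle c_i,x\rangle+\alpha_i\le0,\quad i=1,\dots,m, \tag{QP}$$
on $\mathcal H$, where $T$ is self-adjoint and each $T_i$ is self-adjoint and positive semidefinite. We freely add constants to $f$ and write an affine equation as two constraints.

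Let $F$ be the feasible set, $f^*$ the optimal value and $\mathrm{Sol}$ the solution set. Let $I_0=\{i\mid T_i=0\}$ and $I_1=\{i\mid T_i\ne0\}$. A point $x\in F$ is *stationary* if $\langle\nabla f(x),x'-x\rangle\ge0$ for all $x'\in F$. If $F\neq\emptyset$, its recession cone is
$$0^+F=\{v\mid T_iv=0,\ \langle c_i,v\rangle\le0\text{ for all }i\}.$$
The condition of Dong and Tam is the following.

**Condition A.**
$$v\in0^+F,\quad Q(v)=0\quad\Longrightarrow\quad\langle c_i,v\rangle=0\ \text{ for all } i\in I_1. \tag{A}$$

It holds in particular when $F$ is bounded.

We begin with six lemmas. In the first four, (QP) is a Legendre program with $\mathrm{Sol}\ne\emptyset$, and (1) is fixed.

**Lemma 3.1.** *After a translation, restriction to a closed subspace and deletion of redundant constraints, we may assume that $g_i(0)<0$ for all $i$. These operations only translate $F$, preserve the Legendre property and (A), and do not increase $|I_1|$.*

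*Proof.* Let $J$ be the set of indices $i$ for which $g_i$ vanishes on $F$. For each $i\notin J$, choose a point of $F$ where $g_i<0$, and let $x^\circ$ be the average of these points. If there are no such indices, take any $x^\circ\in F$. By convexity, $g_i(x^\circ)<0$ for $i\notin J$. Put
$$V=\{v\mid T_iv=0,\ \langle c_i,v\rangle=0\text{ for all }i\in J\}.$$
If $x^\circ+v\in F$ and $i\in J$, then $g_i(x^\circ+tv)=0$ for $t\in[0,1]$. This gives $T_iv=0$ and then $\langle c_i,v\rangle=0$. Hence $F\subset x^\circ+V$, and the functions $g_i$, $i\in J$, vanish on $x^\circ+V$.

So we may minimize $f(x^\circ+v)$ over $v\in V$ subject to $g_i(x^\circ+v)\le0$ for $i\notin J$. The representation (1) restricts to $V$. Condition (A) is inherited because $\langle T_ix^\circ+c_i,v\rangle=\langle c_i,v\rangle$ for $v\in0^+F$. ∎

The conclusions of Theorems 3.1–3.3 are unaffected by this reduction, so we assume it in Lemmas 3.2–3.4 and in the proofs of those theorems.

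For $y\in\mathbb R^r$, the function
$$f_y(x)=f(x)+\tfrac12\|Lx-y\|^2$$
has Hessian $A$. It therefore has a unique minimizer $X(y)$ on $F$. Put $\varphi(y)=f_y(X(y))$. The map
$$\xi(y,\lambda)=\Big(A+\sum_i\lambda_iT_i\Big)^{-1}\Big(L^*y-c-\sum_i\lambda_ic_i\Big) \tag{3}$$
is analytic near $\mathbb R^r\times\mathbb R^m_+$. Let
$$Z=\{\zeta=(y,\lambda)\in\mathbb R^r\times\mathbb R^m_+\mid g_i(\xi(\zeta))\le0,\ \lambda_ig_i(\xi(\zeta))=0\text{ for all }i\}.$$

**Lemma 3.2.**

(a) *Every $y$ has some $\lambda$ with $(y,\lambda)\in Z$, and $\xi(y,\lambda)=X(y)$ for each such $\lambda$. The part of $Z$ over a compact box in $\mathbb R^r$ is compact and definable.*

(b) *$X$ is Lipschitz. The function $\varphi$ is $C^1$ and definable on compact boxes, and $\nabla\varphi(y)=y-LX(y)$.*

(c) *A point $x$ is stationary if and only if $x=X(Lx)$.*

*Proof.* The set $Z$ expresses the Karush–Kuhn–Tucker conditions for minimizing the convex function $f_y$ on $F$. These are necessary and sufficient because $0$ is a Slater point. This proves the first sentence of (a).

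Adding the variational inequalities for $X(y)$ and $X(y')$ gives
$$\delta\|X(y)-X(y')\|\le\|L\|\,\|y-y'\|.$$
So $X$ is Lipschitz and $\varphi$ is continuous. If $(y,\lambda)\in Z$, then $X(y)$ minimizes $f_y+\sum\lambda_ig_i$ on $\mathcal H$, with value $\varphi(y)$. Evaluating at $0$ yields
$$\sum_i\lambda_i|g_i(0)|\le f_y(0)-\varphi(y).$$
Thus $\lambda$ is bounded when $y$ is. The part of $Z$ over a box is therefore cut out of a compact box by finitely many non-strict analytic inequalities. This completes (a), and shows that $\varphi$ is definable on boxes.

The function $\varphi(y)-\frac12\|y\|^2$ is an infimum of affine functions of $y$, and has the continuous supergradient $-LX(y)$. This gives (b). Finally, $\nabla f_{Lx}(x)=\nabla f(x)$, which gives (c). ∎

If $x$ is stationary, we call $\lambda$ a *multiplier* of $x$ when $(Lx,\lambda)\in Z$. By (3), it satisfies
$$\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)=0,\qquad\lambda_ig_i(x)=0. \tag{4}$$
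For a closed ball $B\subset\mathcal H$, put
$$Z_B=\{\zeta=(y,\lambda)\in Z\mid \xi(\zeta)\in B,\ L\xi(\zeta)=y\},\qquad Z_B^*=\{\zeta\in Z_B\mid f(\xi(\zeta))=f^*\}.$$
By Lemma 3.2, these sets are compact and definable, $\xi(Z_B)$ is the set of stationary points in $B$, and
$$\xi(Z_B^*)=\mathrm{Sol}\cap B. \tag{5}$$

Let $N=\{v\mid T_iv=0,\ \langle c_i,v\rangle=0\text{ for all }i\in I_1\}$.

**Lemma 3.3.** *Assume (A). Let $P:\mathcal H\to\mathbb R^n$ be linear and continuous, and let $M>0$. There is a closed ball $B$ such that every $x\in\mathrm{Sol}$ with $\|Px\|\le M$ belongs to $(\mathrm{Sol}\cap B)+(N\cap\ker P)$.*

*Proof.* For $x\in\mathrm{Sol}$, the set $\mathrm{Sol}\cap(x+(N\cap\ker P))$ is nonempty and weakly closed, so it has an element of least norm. If the lemma fails, there are such elements $x_k$ with $\|Px_k\|\le M$ and $\|x_k\|\to\infty$. We may assume that $v_k=x_k/\|x_k\|\rightharpoonup v$. Then $Pv=0$.

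For $x\in F$ and $t\ge0$, the points $x+t(x_k-x)/\|x_k\|$ eventually lie in $F$ and converge weakly to $x+tv$. Hence $v\in0^+F$. As $f$ is bounded below on $F$, we have $Q(v)\ge0$. On the other hand, $f(x_k)=f^*$ implies $Q(v_k)\to0$. The Legendre property now gives $Q(v)=0$ and $v_k\to v$, so $\|v\|=1$. By (A), $v\in N$.

For $i\in I_0$, either $\langle c_i,v\rangle=0$ or $g_i(x_k)\to-\infty$. Therefore $x_k\pm v\in F$ for large $k$. Since $f(x_k+v)+f(x_k-v)=2f^*$, both points are solutions. But
$$\|x_k-v\|^2=\|x_k\|^2-2\langle x_k,v\rangle+1<\|x_k\|^2$$
for large $k$, contrary to the choice of $x_k$. ∎

When $I_1\ne\emptyset$, let $\Delta$ be the unit simplex of $\mathbb R^{I_1}$. For $\theta\in\Delta$, let $\mathrm{Sol}_\theta$ be the set of solutions having a multiplier with $(\lambda_i)_{i\in I_1}\in\mathbb R_+\theta$.

**Lemma 3.4.** *Each $\mathrm{Sol}_\theta$ spans a finite dimensional subspace. If $I_1=\emptyset$, so does $\mathrm{Sol}$.*

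*Proof.* Put $T_\theta=\sum\theta_iT_i$ and $g_\theta=\sum\theta_ig_i$. Let $\Sigma_t$ be the set of solutions having a multiplier with $(\lambda_i)_{i\in I_1}=t\theta$. By (3), $\Sigma_t$ lies in the finite dimensional space
$$(A+tT_\theta)^{-1}\big(\operatorname{ran}L^*+\operatorname{span}\{c,c_1,\dots,c_m\}\big).$$
The same observation, with $A^{-1}$, settles the case $I_1=\emptyset$.

Suppose that $\mathrm{Sol}_\theta$ spans an infinite dimensional space. Choose inductively $t_k$ and $x_k\in\Sigma_{t_k}$, with $x_k$ outside the span of $\Sigma_0\cup\Sigma_{t_1}\cup\dots\cup\Sigma_{t_{k-1}}$. The $x_k$ are linearly independent, and the $t_k$ are positive and distinct. By (4), $g_\theta(x_k)=0$. Passing to a subsequence, we may assume that the same affine constraints are active at every $x_k$.

Let $v=x_l-x_k$ with $l\ne k$. By (4), the derivative of $f+t_kg_\theta$ at $x_k$ in the direction $v$ is zero. This function takes the value $f^*$ at both $x_k$ and $x_l$. Hence $\langle v,(T+t_kT_\theta)v\rangle=0$. By symmetry the same holds with $t_l$, so $Q(x_l-x_k)=0$.

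By polarization, $Q$ vanishes on the span of the vectors $x_k-x_1$. This span is infinite dimensional, so it contains some $v\ne0$ with $Lv=0$. Then (1) gives $Q(v)>0$, a contradiction. ∎

The next two lemmas prepare the converse statements.

**Lemma 3.5.** *Let $K\subset\mathbb R^n$ be nonempty, compact and subanalytic, with $\dim K\le d$. There are finitely many operators $P_j:\mathcal F(\mathbb R)\to\mathbb R^n$ such that*
$$K=\bigcup_j\{P_jz(u)\mid u\in C_d\}.$$

*Proof.* By Theorem 2.1(d), $K=\psi(\mathcal M)$ with $\mathcal M$ a compact analytic manifold and $\psi$ analytic. Multiplying the components of $\mathcal M$ by tori, we may assume that they all have dimension $d$.

In a chart centred at a given point, $\psi$ is a power series converging absolutely on some cube $[-\varepsilon,\varepsilon]^d$. Let $u^\circ$ be the centre of $C_d$. In this chart,
$$\psi\big(\tfrac\varepsilon2(u-u^\circ)\big)=\sum_{\nu\in\mathbb N^d}a_\nu u^\nu,\qquad\sum_\nu\|a_\nu\|<\infty.$$
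For each multi-index $\nu$, choose a word $w(\nu)$ in which the letter $i$ occurs $\nu_i$ times. The operator $z\mapsto\sum_\nu z_{w(\nu)}a_\nu$ is bounded and sends $z(u)$ to the sum of this series. As $u$ ranges over $C_d$, the point $\frac\varepsilon2(u-u^\circ)$ covers a neighbourhood of the centre of the chart. Finitely many such neighbourhoods cover $\mathcal M$. ∎

For $k=(k_0,k_1,\dots)\in\ell^2$, put $D(k)=\sum_{l\ge0}(k_{l+1}-k_l)^2$. For $0\le t<1$, put $k(t)=(1,t,t^2,\dots)$.

**Lemma 3.6.** *Let $0<t_1<t_2<\dots<1$ and $\sum_j(1-t_j)<\infty$. There is $h\in\ell^2$ such that the Legendre program on $\ell^2\times\mathbb R^3$*
$$\begin{cases}\min\ f_1=\|k\|^2+\mu\beta-\tau\\ \text{s.t. }\ \tau^2-\tau\le\mu,\quad D(k)\le\beta,\quad \tau\ge1,\quad k_0=1,\quad\langle h,k\rangle=0\end{cases} \tag{6}$$
*has value $0$, and its solutions are exactly the points*
$$k=k(t_j),\quad \tau=(1-t_j)^{-1},\quad\mu=\tau^2-\tau,\quad\beta=D(k),\qquad j=1,2,\dots$$

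*Proof.* Let $h$ be the sequence of Taylor coefficients of the Blaschke product $\prod_j(t_j-t)/(1-t_jt)$. This function is bounded and holomorphic in the unit disc, and its zeros there are the $t_j$ [18, Theorem 15.21]. So $h$ is a real sequence in $\ell^2$, and $\langle h,k(t)\rangle=0$ exactly when $t$ is one of the $t_j$.

On the feasible set,
$$f_1\ge\|k\|^2+(\tau^2-\tau)D(k)-\tau=\sum_{l\ge0}\big(\tau k_{l+1}-(\tau-1)k_l\big)^2\ge0.$$
The equality follows by summing the identity
$$(\tau a+(1-\tau)b)^2=\tau a^2+(1-\tau)b^2+(\tau^2-\tau)(a-b)^2$$
with $a=k_{l+1}$ and $b=k_l$, and using $k_0=1$.

If $f_1=0$, then $k=k(1-1/\tau)$, so $1-1/\tau=t_j$ for some $j$. Both $\tau^2-\tau$ and $D(k)$ are then positive, which forces $\mu=\tau^2-\tau$ and $\beta=D(k)$. Conversely, the listed points are feasible and give $f_1=0$. ∎

We now state the restrictions that the Legendre property places on the solution set.

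**Theorem 3.1** (Local structure). *Let (QP) be a Legendre program with $\mathrm{Sol}\ne\emptyset$, and let $B$ be a closed ball.*

(i) *$P(\mathrm{Sol}\cap B)$ is compact and subanalytic for every continuous affine map $P:\mathcal H\to\mathbb R^n$.*

(ii) *$L$ is a bi-Lipschitz map of $\mathrm{Sol}$ onto a closed subanalytic subset of $\mathbb R^r$.*

(iii) *$f$ takes finitely many values at the stationary points in $B$.*

(iv) *There are $C,\gamma>0$ such that $\operatorname{dist}(x,\mathrm{Sol})\le C(f(x)-f^*)^\gamma$ for all $x\in F\cap B$.*

*Proof.* (i) follows from (5), because $P\circ\xi$ is analytic near the compact definable set $Z_B^*$.

(ii) We have $\varphi\ge f^*$. Let $Y=\{y\mid\varphi(y)=f^*\}$, a closed subanalytic set. If $x\in\mathrm{Sol}$, then $Lx\in Y$ and $x=X(Lx)$. If $y\in Y$, then $X(y)\in\mathrm{Sol}$ and $LX(y)=y$. So $L:\mathrm{Sol}\to Y$ has the Lipschitz inverse $X$.

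(iii) At a stationary point $x$, we have $f(x)=\varphi(Lx)$ and $\nabla\varphi(Lx)=0$. The points $Lx$ with $x\in B$ stationary form a projection of $Z_B$. By Theorem 2.1(a), this set has finitely many components and $\varphi$ is constant on each.

(iv) Let $x\in F\cap B$, $y=Lx$ and $\varepsilon=f(x)-f^*$. Strong convexity gives
$$f(x)=f_y(x)\ge\varphi(y)+\tfrac\delta2\|x-X(y)\|^2.$$
Hence $\|x-X(y)\|\le(2\varepsilon/\delta)^{1/2}$ and $\varphi(y)-f^*\le\varepsilon$. Apply Theorem 2.1(c) to $\varphi-f^*$ on a box containing $L(B)$ and a point of $Y$. It gives $\operatorname{dist}(y,Y)\le C_1\varepsilon^{\gamma_1}$. Since $X$ is Lipschitz and $X(Y)=\mathrm{Sol}$, the claim follows with $\gamma=\min\{\gamma_1,1/2\}$. ∎

Condition (A) was introduced to guarantee that solutions exist. It also controls them at infinity.

**Theorem 3.2** (Global structure). *Let (QP) be a Legendre program that satisfies (A), with $\mathrm{Sol}\ne\emptyset$. Then $\mathrm{Sol}$ has finitely many connected components, and each of its shadows is closed and globally subanalytic.*

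*Proof.* We may take $P$ linear. By Lemma 3.3, each bounded part of $P(\mathrm{Sol})$ lies in $P(\mathrm{Sol}\cap B)$ for some closed ball $B$. The latter set is compact, so $P(\mathrm{Sol})$ is closed.

Now apply Lemma 3.3 to the zero map. We get a ball $B$ such that each solution has the form $x=x'+v$ with $x'\in\mathrm{Sol}\cap B$ and $v\in N$. We show that $v$ lies in a fixed finite dimensional space.

Let $\Pi$ be the orthogonal projection onto $N$. For $i\in I_1$, we have $\Pi\nabla g_i=0$ everywhere. Apply $\Pi$ to (4) at $x$ and at $x'$, and subtract. Using (1), we find that $v$ belongs to
$$E=\big\{v\in N\mid \Pi Av\in\Pi(\operatorname{ran}L^*+\operatorname{span}\{c_i\mid i\in I_0\})\big\}.$$
Since $\Pi A$ is injective on $N$, the space $E$ is finite dimensional.

Thus $\mathrm{Sol}$ is the image of
$$\Omega=\{(\zeta,v)\in Z_B^*\times E\mid \xi(\zeta)+v\in F,\ f(\xi(\zeta)+v)=f^*\}$$
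under the continuous map $(\zeta,v)\mapsto\xi(\zeta)+v$. The conditions defining $\Omega$ are polynomial in $v$, with coefficients analytic near the compact set $Z_B^*$. So $\Omega$ is definable, and so is $P(\mathrm{Sol})$. Theorem 2.1(a) gives the finiteness of the number of components. ∎

Program (6) shows that (A) cannot be omitted here. It has two nonlinear constraints and infinitely many solutions, all isolated. The next result shows that one nonlinear constraint would not be enough.

**Theorem 3.3** (Number of nonlinear constraints). *Let (QP) be a Legendre program with $\mathrm{Sol}\ne\emptyset$.*

(i) *If $|I_1|\le1$, then $\mathrm{Sol}$ is a semialgebraic subset of a finite dimensional subspace of $\mathcal H$.*

(ii) *If (QP) has a subanalytic shadow $K$ of dimension $d\ge1$ that contains no infinite semialgebraic set, then $|I_1|\ge d+1$.*

*Proof.* For any finite dimensional subspace $E$, the set $\mathrm{Sol}\cap E=\{x\in E\cap F\mid f(x)=f^*\}$ is semialgebraic. So (i) follows from Lemma 3.4, since $\Delta$ is a single point when $|I_1|=1$.

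For (ii), write $K=P(\mathrm{Sol})$. By (i), $I_1\ne\emptyset$. Let $E_\theta$ be the span of $\mathrm{Sol}_\theta$. By Lemma 3.4, $P(\mathrm{Sol}\cap E_\theta)$ is a semialgebraic subset of $K$, hence finite. For a closed ball $B$, the definable set
$$\Gamma=\{(\theta,P\xi(y,\lambda))\mid\theta\in\Delta,\ (y,\lambda)\in Z_B^*,\ (\lambda_i)_{i\in I_1}\in\mathbb R_+\theta\}$$
therefore has finite fibres over $\Delta$. It projects onto $P(\mathrm{Sol}\cap B)$. By Theorem 2.1(b), this last set has dimension at most $|I_1|-1$. As $K$ is a countable union of such sets, its Hausdorff dimension obeys the same bound. ∎

Two nonlinear constraints already give transcendental shadows, even in a simple variational problem.

**Example 3.1.** On $H^1(0,\infty)\times\mathbb R^3$, consider the Legendre program
$$\begin{cases}\min\ \displaystyle\int_0^\infty(x^2+\dot x^2)\,dt+\mu\beta-\tau\\[4pt] \text{s.t. }\ x(0)=1,\quad 1\le\tau\le2,\quad \tau^2-1\le\mu\le3,\quad\displaystyle\int_0^\infty\dot x^2dt\le\beta\le1.\end{cases}$$
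Here $0^+F=\{0\}$. On $F$, the objective is at least
$$\int_0^\infty(x^2+\tau^2\dot x^2)\,dt-\tau=\int_0^\infty(x+\tau\dot x)^2dt.$$
So the value is $0$, every solution has $x(t)=e^{-t/\tau}$, and every $\tau\in[1,2]$ occurs. The shadow under the map $(\tau,x(1))$ is the graph of $e^{-1/\tau}$ over $[1,2]$.

We come to the main result, which is the converse of Theorem 3.1(i).

**Theorem 3.4** (Universality theorem 1). *For a nonempty set $K\subset\mathbb R^n$, the following are equivalent:*

(i) *$K$ is a shadow of a Legendre program with bounded feasible set;*

(ii) *$K$ is bounded and is a shadow of a Legendre program satisfying (A);*

(iii) *$K$ is compact and subanalytic.*

*If $\dim K\le d$ with $d\ge1$, the program in* (i) *can be chosen on $\ell^2$ with at most $d+1$ nonlinear constraints.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.2. Assume (iii). We first build a program whose solutions correspond to the vectors $z(u)$, $u\in C_d$.

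For $z\in\mathcal F(\mathbb R)$, write
$$a=\|z\|^2,\qquad b=(\langle z,S_iz\rangle)_{i=1}^d.$$
For $(s,q)\in\mathbb R\times\mathbb R^d$, put $G(s,q)=s^2-s-\|q\|^2$. If $z_\varnothing=1$, then (2) shows that $\Phi(z,\cdot)$ is minimized at $u=b/a$, and
$$\min_u\Phi(z,u)=G(a,b)/a. \tag{7}$$
Consequently $G(a,b)\ge0$, with equality if and only if $z_w=u^w$ for some $u$ and all $w$.

Let $\omega_0,\dots,\omega_d$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$. Its inradius is $1/d$, so
$$\max_j\langle\omega_j,p\rangle\ge\|p\|/d\qquad(p\in\mathbb R^d). \tag{8}$$
Put $\eta=1/(200d^2)$ and consider, in the variables $(z,s,q)$,
$$\begin{cases}\min\ f_0=G(s,q)+\tfrac12(\|z\|^2-s)\\ \text{s.t. }\ a+\langle\omega_j,b\rangle\le s+\langle\omega_j,q\rangle,\quad j=0,\dots,d,\\ \phantom{\text{s.t. }}\ z_\varnothing=1,\quad s\le1+\eta,\quad0\le z_i\le\rho,\quad i=1,\dots,d.\end{cases} \tag{9}$$
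Here $z_i$ is the coordinate at the one-letter word $i$.

The quadratic part of $f_0$ is $\frac12\|z\|^2$ plus a form in finitely many variables, so it is a Legendre form. The operator $U_j=\sum_i(\omega_j)_iS_i$ is an isometry. Therefore $a+\langle\omega_j,b\rangle=\frac12\|z+U_jz\|^2$, and the $d+1$ nonlinear constraints are convex.

Take a feasible point and put $\tau=s-a$. By (8),
$$\|q-b\|\le d\tau.$$
In particular $\tau\ge0$, so $1\le a\le s\le1+\eta$ and $\tau\le\eta$. By (7), $\|b\|^2\le a(a-1)\le2\eta$, that is, $\|b\|\le1/(10d)$. These bounds show that the feasible set is bounded. They also give
$$\begin{aligned}G(s,q)-G(a,b)&=\tau(s+a-1)-2\langle b,q-b\rangle-\|q-b\|^2\\&\ge\tau\big(1-2d\|b\|-d^2\tau\big)\ge\tfrac34\tau.\end{aligned}$$
Hence
$$f_0\ge G(a,b)+\tfrac14\tau\ge0.$$

If $f_0=0$, then $\tau=0$ and $G(a,b)=0$. So $(s,q)=(a,b)$ and $z=z(u)$, where $u=(z_1,\dots,z_d)\in C_d$. Conversely, let $u\in C_d$. Then $\|u\|^2\le d\rho^2\le\eta/2$, so $\|z(u)\|^2\le1+\eta$. Thus $z=z(u)$, $s=a$, $q=b$ is feasible, and $f_0=0$ there by (7). The solutions of (9) are therefore exactly these points.

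Now take $P_1,\dots,P_l$ from Lemma 3.5, and let $M$ be the diameter of $K$. Add to (9) the variables $p\in\mathbb R^n$ and $\sigma\in\mathbb R^l$, with the affine constraints
$$\sigma\ge0,\qquad\sum_j\sigma_j=1,\qquad\|p-P_jz\|_\infty\le M(1-\sigma_j)\quad(j=1,\dots,l).$$
Replace the objective by $f_0+1-\|\sigma\|^2$. This is again a Legendre program with bounded feasible set, and its objective is nonnegative on that set.

The objective vanishes only if $(z,s,q)$ solves (9) and $\sigma$ is a vertex $e_j$ of the simplex. In that case $p=P_jz(u)\in K$ for some $u\in C_d$. Conversely, every choice of $j$ and $u\in C_d$ gives a feasible point with objective zero, because all the points $P_1z(u),\dots,P_lz(u)$ lie in $K$. Hence $K$ is the shadow under the coordinate $p$. The underlying Hilbert space is separable and infinite dimensional, so it is isometric to $\ell^2$. ∎

**Corollary 3.1.** *For each $d\ge1$, the least number of nonlinear constraints with which Legendre programs produce all nonempty compact subanalytic sets of dimension $d$ as shadows is $d+1$.*

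*Proof.* By Theorems 3.3(ii) and 3.4, it suffices to check that
$$\{(u,e^{u_1},\dots,e^{u_d})\mid u\in[0,1]^d\}$$
contains no infinite semialgebraic set. For some $i$, such a set would project onto an infinite semialgebraic subset of the graph of $e^{u_i}$ over $[0,1]$. That subset lies on an algebraic curve. So some nonzero polynomial $\pi$ would satisfy $\pi(t,e^t)=0$ for infinitely many $t\in[0,1]$, and hence for all $t$. This is impossible. ∎

Without (A), the only restriction on a shadow is the one that follows from Theorem 3.1(i).

**Theorem 3.5** (Universality theorem 2). *A nonempty set $K\subset\mathbb R^n$ is a shadow of a Legendre program if and only if it is a countable union of compact subanalytic sets. The program can be chosen on $\ell^2$ with $n+4$ nonlinear constraints.*

*Proof.* Necessity follows from Theorem 3.1(i). For sufficiency, take $d=n$. By Lemma 3.5 there are operators $P_1,P_2,\dots$, with repetitions allowed, such that
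$$K=\bigcup_{j\ge1}\{P_jz(u)\mid u\in C_d\}.$$

As $t\to1$, we have $\|k(t)\|\to\infty$ and $k(t)/\|k(t)\|\rightharpoonup0$. We can therefore choose $0<t_1<t_2<\dots<1$ inductively so that, with $\kappa_j=k(t_j)/\|k(t_j)\|$,
$$\|k(t_j)\|\ge2^j(1+\|P_j\|),\qquad|\langle\kappa_i,\kappa_j\rangle|\le2^{-i-j-1}\quad(i\ne j).$$
The first condition gives $1-t_j\le4^{-j}$, so Lemma 3.6 applies. The second gives $\|\sum\gamma_j\kappa_j\|^2\ge\frac12\sum\gamma_j^2$ for finite sums. Hence there are $\kappa_j^*\in\ell^2$ with $\|\kappa_j^*\|\le2$ and $\langle\kappa_i,\kappa_j^*\rangle=\delta_{ij}$.

Take as variables $z\in\mathcal F(\ell^2)$, $u\in\mathbb R^d$ and real numbers $\tau,\mu,\beta,q,s_0,\dots,s_d$. Write $k=z_\varnothing$. Impose the constraints of (6), together with
$$u\in C_d,\qquad\|u\|^2\le q,\qquad\|z\|^2\le s_0,\qquad\|z-S_iz\|^2\le s_i\quad(i=1,\dots,d).$$
Minimize $f_1+f_2$, where $f_1$ is as in (6) and
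$$f_2=\tfrac12\|z\|^2-\|k\|^2+\Big(\tfrac12-2\sum_{i=1}^du_i+q\Big)s_0+\sum_{i=1}^du_is_i.$$
The terms $\|k\|^2$ cancel. So $f_1+f_2$ is $\frac12\|z\|^2$ plus a quadratic function of finitely many variables, and this is a Legendre program. It has $d+4$ nonlinear constraints.

On the feasible set, $\frac12-2\sum u_i\ge0$ and $u_i\ge0$. Replacing $q,s_0,\dots,s_d$ by their lower bounds therefore does not increase $f_2$. Since $\|z-S_iz\|^2=2\|z\|^2-2\langle z,S_iz\rangle$, formula (2) gives
$$f_2\ge\Phi(z,u)\ge0,$$
and the first inequality is an equality when these variables equal their lower bounds. By Lemma 3.6, the value of the program is $0$, and the $z$-components of its solutions are exactly the families
$$(u^wk(t_j))_{w\in W},\qquad u\in C_d,\quad j\ge1.$$

Define
$$Pz=\sum_{j\ge1}\|k(t_j)\|^{-1}P_j\big((\langle z_w,\kappa_j^*\rangle)_{w\in W}\big).$$
The $j$-th term has operator norm at most $2^{1-j}$, so $P$ is bounded. It sends $(u^wk(t_j))_w$ to $P_jz(u)$. The shadow under $P$ is therefore $K$. ∎

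For instance, $\mathbb Q$ is a shadow of a Legendre program, although by Theorem 3.2 not of one satisfying (A). The Cantor set is not a shadow of any Legendre program, because its compact subanalytic subsets are finite.

It remains to discuss compact operators.

**Remark 3.1.** Suppose that $T$ and all $T_i$ are compact with closed range, as in [8, Theorem 3.4]. Then they have finite rank, so $f$ and the $g_i$ factor through the orthogonal projection onto a finite dimensional subspace. Every shadow is thus the sum of a semialgebraic set and a linear subspace, and so is semialgebraic.

Conversely, every nonempty semialgebraic set is a shadow of a finite dimensional program, by a familiar lifting. Write it as a projection of the zero set of finitely many quadratic polynomials. Express these through affine terms and squares $\ell_j^2$ of linear forms. Replace each $\ell_j^2$ in the equations by a new variable $s_j$, impose $\ell_j^2\le s_j$, and minimize $\sum_j(s_j-\ell_j^2)$.

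If the closed range assumption is dropped, no such structure remains.

**Theorem 3.6** (Universality theorem 3). *For every nonempty compact set $K\subset\mathbb R^n$, there is a problem (QP) on a separable Hilbert space with the following properties. The operators $T$ and $T_i$ are all compact, $0^+F=\{0\}$, and a continuous affine map sends $\mathrm{Sol}$ homeomorphically onto $K$.*

*Proof.* After an affine change of coordinates, assume that $K\subset(0,\frac12)^n$. Let $E$ be the closed subspace of the real Sobolev space $H^{-n}(\mathbb R^n)$ consisting of the distributions supported in $K$. It contains the Dirac measures $\delta_u$, $u\in K$, and these depend continuously on $u$. Fix $\chi\in C_c^\infty(\mathbb R^n)$ equal to $1$ near $K$.

Let $|\cdot|$ be the norm of $H^{-n-1}(\mathbb R^n)$, and let $x_1,\dots,x_n$ be the coordinate functions. By Rellich's theorem, the maps sending $w$ to $w$, $x_iw$ and $(1-x_i)w$ are compact from $E$ to $H^{-n-1}(\mathbb R^n)$. Hence $|w|^2$, $|x_iw|^2$ and $|(1-x_i)w|^2$ are quadratic forms of compact positive semidefinite operators on $E$. For real $u_i$,
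$$|(x_i-u_i)w|^2=u_i|(1-x_i)w|^2+(1-u_i)|x_iw|^2+\big((u_i-\tfrac12)^2-\tfrac14\big)|w|^2. \tag{10}$$

Minimize
$$f=\sum_{i=1}^n\big(u_is_i+(1-u_i)s_i'\big)+qs_0-\tfrac n4|w|^2$$
over $w\in E$ and $u\in[0,1]^n$, subject to $w(\chi)=1$ and
$$|(1-x_i)w|^2\le s_i\le M,\quad|x_iw|^2\le s_i'\le M,\quad|w|^2\le s_0\le M,\quad\sum_i(u_i-\tfrac12)^2\le q\le M.$$
Here $M$ exceeds all the left-hand sides for $w=\delta_u$, $u\in K$. All the operators are compact. Since the scalar variables and $|w|$ are bounded on $F$, we have $0^+F=\{0\}$.

By (10), $f\ge\sum_i|(x_i-u_i)w|^2\ge0$ on $F$. If $f=0$, then $(x_i-u_i)w=0$ for all $i$, so $w$ is a multiple of $\delta_u$. As $w\in E$ and $w(\chi)=1$, we get $u\in K$ and $w=\delta_u$. The numbers $u_i$, $1-u_i$, $|w|^2$ and $\sum(u_i-\frac12)^2$ are then positive. So $s_i,s_i',s_0,q$ must equal their lower bounds.

Conversely, each $u\in K$ gives in this way a feasible point with $f=0$. Thus $\mathrm{Sol}$ is the graph of a continuous map on $K$, and the coordinate $u$ is the required homeomorphism. ∎

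## 4 Conclusions

The two existence theorems of Dong and Tam coincide in finite dimensions, but in Hilbert spaces they lead to different geometries. Operators of finite rank give semialgebraic shadows. Legendre forms give, under (A), globally subanalytic shadows, and every compact subanalytic set occurs. The change takes place at the second nonlinear constraint, and each further constraint makes all compact subanalytic sets of one more dimension available. Without (A) one obtains all countable unions of these sets, and with compact operators of non-closed range one obtains all compact sets.

Two points are not settled here. Theorem 3.4 characterizes the bounded shadows under (A), but for unbounded ones we have only the necessary condition of Theorem 3.2. We also do not know the least number of nonlinear constraints needed in Theorem 3.5.
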